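# Limits of Random Partitions and Untrusted Hints in Distribution-Free Junta Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the uniform distribution, a function that is far from every $k$-junta is also far from depending on $k$ parts of a random partition of its $n$ coordinates into $O(k^2)$ parts. Zhang asked whether this holds under arbitrary distributions. We show that it does not: for constant distance and $n\ge 2^{Ck}$, where $C$ is a large constant, the number of parts required is $\Theta(k\sqrt n)$. A small change in the resampling probability removes the dependence on $n$, and then $(2^k/\epsilon)^{O(1)}$ parts suffice.

Our main result is a matching lower bound in a much more general model. After public coins are tossed, an untrusted helper sends a $p$-bit hint. The tester then draws up to $2^{k/600}$ private samples and makes $q$ adaptive queries. For distance $1/5$, $n\ge k^8$ and $q\le ck/\log k$, where $c$ is a small constant, we prove $p=\Omega(k\min\{k/q,\log n\})$. For $n\ge 2^k$, constant-query testing therefore needs hints of $\Theta(k^2)$ bits, whereas $O(k\log k)$ bits suffice under the uniform distribution.

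## 1 Introduction

A Boolean function on $\{0,1\}^n$ is a $k$-junta if at most $k$ coordinates determine its value. Under the uniform distribution, [FKR+04] tested this property with $\tilde O(k^2/\epsilon)$ queries. [Bla09] reduced the cost to $O(k/\epsilon+k\log k)$, and [Sağ18] proved that $\Omega(k\log k)$ queries are necessary.

In distribution-free testing, distance is measured under an unknown distribution $\mathcal D$ from which the tester draws samples. [LCS+19] gave a one-sided tester with $\tilde O(k^2)/\epsilon$ queries, and [Bsh19] gave a two-sided tester with $O((k/\epsilon)\log(k/\epsilon))$ queries. [Zha19], our starting point, presented a one-sided tester with $\tilde O(k)/\epsilon$ queries. Its revised version [Zha-r] restricts that guarantee to functions symmetric in their relevant variables and gives $O(k^2\log k+k/\epsilon)$ in general. We use neither of these last bounds.

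[Zha19] identifies a structural difference between the two settings. The analysis in [Bla09] rests on a *partition lemma*: if $f$ is far from every $k$-junta, then no $k$ parts of a random partition come close to determining $f$. Its known proofs use either the Efron–Stein decomposition or subadditivity of influence. [Zha19] shows that subadditivity fails for general $\mathcal D$, and leaves open whether the lemma itself survives. It also asks whether adaptive testing is substantially harder under an arbitrary distribution.

We answer the first question, and then ask whether any substitute for the lemma exists. A partition lemma supplies a short certificate. Once the partition into $s$ parts is public, about $k\log s$ bits name the parts containing the relevant variables, and $O(1/\epsilon)$ queries check the claim. A lower bound on all certificates therefore limits all such lemmas. We prove one, and it separates the uniform and distribution-free settings almost quadratically.

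These certificates are two-message distribution-free proofs of proximity [RVW13, AGRR24] in which only the prover's message is charged. [AGRR24] suggest studying such proofs for juntas. We know of no earlier lower bound on their length.

### 1.1 Our Main Results

Assign each coordinate independently and uniformly to one of $s\ge k$ parts. A union of $k$ parts is a *$k$-union*. For $J\subseteq[n]$, let $\mathbb V_\theta(J)$ be the probability that $f$ changes when we draw $x\sim\mathcal D$ and flip each coordinate outside $J$ independently with probability $\theta$. The partition lemma asserts that $\mathbb V_{1/2}(J)\ge\epsilon/2$ for every $k$-union $J$.

**Theorem 1.** Let $0<\epsilon\le 1/2$ and $n\ge 2k$.

(a) There is a pair $(f,\mathcal D)$, $1/2$-far from every $k$-junta, with the following property. If $k\le s\le k\sqrt n/(2\sqrt{\ln(200/\epsilon)})$, then with probability at least $0.99$ some $k$-union has $\mathbb V_{1/2}(J)<\epsilon/2$.

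(b) If $s\ge\max\{6k\sqrt n/\epsilon,\ (12\cdot 2^k/\epsilon)^{20}\}$ and $(f,\mathcal D)$ is $\epsilon$-far from every $k$-junta, then with probability at least $0.99$ every $k$-union has $\mathbb V_{1/2}(J)\ge\epsilon/2$.

Flipping slightly more often removes the dependence on $n$.

**Theorem 2.** Let $0<\epsilon\le1/2$, $s\ge(12\cdot2^k/\epsilon)^{20}$ and $\theta=\frac{s}{2(s-k)}$. If $(f,\mathcal D)$ is $\epsilon$-far from every $k$-junta, then with probability at least $0.99$ every $k$-union has $\mathbb V_\theta(J)\ge 3\epsilon/4$.

Our main theorem concerns *assisted testers* (Definition 1). They may be adaptive and have two-sided error. The helper knows $f$, $\mathcal D$ and the public coins, but does not see the samples or the private coins.

**Theorem 3.** There is a constant $c>0$ such that the following holds for all sufficiently large $k$, all $n\ge k^8$ and all $1\le q\le ck/\log k$. An assisted distribution-free tester for $k$-juntas with $\epsilon=1/5$ that uses $q$ queries and at most $2^{k/600}$ labelled samples needs hints of length
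$$p\ \ge\ c\,k\cdot\min\{k/q,\ \log n\}.$$

**Corollary 4.** Let $\epsilon=1/5$ and let $k$ be sufficiently large.

(a) For $n\ge k^8$ and any constant budget of at least 20 queries and 20 samples, the optimal hint length is $\Theta(k\min\{k,\log n\})$. Under the uniform distribution it is $O(k\log k)$.

(b) Let $n\ge2^k$. Consider any rule that maps a partition into $s$ parts, a $k$-union $J$ and a point $x$ to a random point $x'$ agreeing with $x$ on $J$. Suppose that for every $\epsilon$-far pair, with probability at least $5/6$, all $k$-unions satisfy $\Pr_{x\sim\mathcal D,\,x'}[f(x)\ne f(x')]\ge\gamma$. Then $\log s=\Omega(\gamma k)$.

By (b), the exponential dependence on $k$ in Theorem 2 is necessary. The argument of [Bla09] turns a partition lemma into a query bound of order $k(1/\gamma+\log s)$. For $n\ge2^k$ this expression is always $\Omega(k^{3/2})$, and it is $\Omega(k^2)$ for constant $\gamma$.

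In the same range of $n$, Theorem 3 shows that a hint of $\tilde O(k)$ bits improves on the unassisted tester of [Bsh19] by at most a polylogarithmic factor.

**Table 1: Hint length and queries, for $\epsilon=1/5$ and $n\ge2^k$**

| Distribution | Source | Hint length | Queries |
|---|---|---|---|
| Uniform | follows from [Bla09, BWY15] | $O(k\log k)$ | $O(1)$ |
| Arbitrary | [Bsh19] | $0$ | $O(k\log k)$ |
| Arbitrary | follows from [LCS+19] | $O(k\log n)$ | $O(1)$ |
| Arbitrary | this work | $O(k^2)$ | $O(1)$ |
| Arbitrary | this work | $\Omega(k^2/q)$ | $q\le ck/\log k$ |

### 1.2 Technical Overview

A $k$-union contains about $kn/s$ coordinates besides the intended ones. Once this number exceeds $\sqrt n$, a majority vote recovers an extra bit from them, which gives Theorem 1(a).

The flip probability in Theorem 2 cancels this bias. It turns $\mathbb V_\theta(J)$ into a polynomial in independent, sparse, mean-zero variables. The large coefficients involve few coordinates, which the partition separates. A moment inequality controls the small coefficients.

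For Theorem 3 we build juntas whose inputs contain an address. At each address about half of the variables are locked, and changing a locked variable forces the value 0. There are too many addresses for the hint to say which variables are locked at a random sample. Starting from its samples, the tester can therefore examine only $O(q)$ variables, and it misses a random set $T$ of about $k/q$ variables.

The far function replaces $T$ by up to $2^{\Omega(k/q)}$ alternative *teams* of variables, in the manner of the tribes function [BL85]. Each team has one variable too many. A hint carries about $p/k$ bits per variable, so a team has roughly a $2^{-p/k}$ chance that its extra variable looks like a legitimate one. If $p/k\ll k/q$, some team has this luck. The dishonest helper picks that team after seeing the public coins.

Several ingredients adapt known ideas:

- Addressing functions are common in junta lower bounds, for example [RT13].
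- Lemma 3 is a variant of global hypercontractivity [KLLM24]. As in [KLM23], we prove it by tensorizing a one-variable inequality.
- Lemma 6 uses soft covering [Wyn75, HV93].
- Lemma 7 is a form of presampling [Unr07, CDGS18].

We prove the versions that we need.

## 2 Preliminaries

We write $x^{(R)}$ for $x$ with the coordinates in $R$ flipped. The symbol $|\cdot|$ denotes cardinality or Hamming weight, and is read modulo 2 inside a $\oplus$-sum. We identify sets with their indicator vectors.

A pair $(f,\mathcal D)$ is *$\epsilon$-far* if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon$ for every $k$-junta $g$. A *labelled sample* is $(x,f(x))$ with $x\sim\mathcal D$. Entropy $\mathrm H$, mutual information $\mathrm I$ and divergence $\mathrm{KL}$ are in nats, and $\log$ has base 2. Standard inequalities are listed in Appendix A.3.

**Definition 1 (Assisted tester).** An assisted tester receives a public random string $\rho$ of any finite length and a hint $\pi\in\{0,1\}^p$. It tosses private coins, draws $r$ labelled samples and makes $q$ adaptive queries to $f$. A *strategy* is a map $\rho\mapsto\pi$. For every $\mathcal D$ we require:

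- If $f$ is a $k$-junta, some strategy makes the tester accept with probability at least $2/3$. We fix one for each pair $(f,\mathcal D)$ and call it *honest*.
- If $(f,\mathcal D)$ is $\epsilon$-far, every strategy makes it accept with probability at most $1/3$.

We may assume that all samples are drawn at the start.

## 3 Random partitions under an arbitrary distribution

### 3.1 Problem Statement

Let $h:[n]\to[s]$ be uniformly random. The $k$-unions are the sets $h^{-1}(A)$ with $|A|=k$. We want to bound $\mathbb V_\theta(J)$ from below for all of them at once. Throughout this section, $\alpha=k/s$.

### 3.2 Overview of previous approaches

Under the uniform distribution, the following form of Blais's lemma is known.

**Lemma 1 ([BWY15]).** Let $\mathcal D$ be uniform and $s=24k^2$. If $(f,\mathcal D)$ is $\epsilon$-far, then with probability at least $5/6$ every $k$-union has $\mathbb V_{1/2}(J)\ge\epsilon/2$.

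For arbitrary distributions, earlier testers use a statement about single coordinates.

**Lemma 2 ([LCS+19, Bsh19]).** If $(f,\mathcal D)$ is $\epsilon$-far and $|I|\le k$, then $\mathbb V_{1/2}(I)\ge\epsilon$.

*Proof.* Fair flips replace the coordinates outside $I$ by a uniform string. Each fixed value of that string turns $f$ into a $k$-junta, which disagrees with $f$ with probability at least $\epsilon$. ∎

### 3.3 The corrected partition lemma

The following lemma is proved in Appendix A.1. We write $\xi_S=\prod_{i\in S}\xi_i$.

**Lemma 3.** Let $d\ge4$ be even. Let $\xi_1,\dots,\xi_n$ be independent, with $|\xi_i|\le1$, $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le\beta$. Assume $\sigma:=2^d\beta\le1/2$. If $\sum_Sc_S^2\le1$ and $|c_S|\le\tau$ for all $S$, then
$$\mathbb E\Big[\Big(\sum_Sc_S\xi_S\Big)^d\Big]\le(\tau^2+\sigma)^{d/2-1}.$$

*Proof of Theorem 2.* Define $\phi(R)=\Pr_{x\sim\mathcal D}[f(x)\ne f(x^{(R)})]$. Whatever $\mathcal D$ is, $\phi$ is a $[0,1]$-valued function on the cube. It therefore has a Fourier expansion $\phi(R)=\sum_Sc_S(-1)^{|S\cap R|}$ with $\sum_S c_S^2\le1$.

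Let $\beta=2\theta-1=\alpha/(1-\alpha)\le2k/s$. Given $J$, put $\xi_i=1$ for $i\in J$ and $\xi_i=-\beta$ otherwise. Averaging over the flips gives
$$\mathbb V_\theta(J)=\sum_Sc_S\xi_S,\qquad \mathbb V_{1/2}(I)=\sum_{S\subseteq I}c_S.\tag{1}$$
For fixed $A$ and $J=h^{-1}(A)$, the $\xi_i$ are independent, with mean $0$ and second moment $\beta$.

Set $\delta=\epsilon/12$, $\tau=s^{-1/5}$ and $d=10k+2$. The hypothesis $s\ge(2^k/\delta)^{20}$ implies
$$2^d\beta\le\tau^2\le\tfrac12,\qquad \beta/\tau\le\delta,\qquad 2^k\tau\le\delta.$$
Call $S$ *heavy* if $|c_S|>\tau$, and *light* otherwise.

**Light sets.** For fixed $A$, Lemma 3 bounds the $d$-th moment of $\sum_{S\text{ light}}c_S\xi_S$ by $(2\tau^2)^{5k}=32^ks^{-2k}$. Apply Markov's inequality and a union bound over $A$. The sum has absolute value at most $\delta$ for every $k$-union, except with probability
$$s^k\cdot32^ks^{-2k}\delta^{-d}\le\big(32/(s\delta^{12})\big)^k<0.005.$$

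**Heavy sets.** There are at most $\tau^{-2}$ heavy sets, and $\sum_{S\text{ heavy}}|c_S|\le1/\tau$. Choose $\min\{|S|,k+1\}$ elements of each heavy $S$, and let $K$ be the set of chosen elements. The map $h$ is injective on $K$ except with probability $|K|^2/s\le(k+1)^2\tau<0.005$.

Suppose that neither exception occurs. Let $J$ be a $k$-union and put $I=J\cap K$, so that $|I|\le k$. If a heavy $S$ lies in $J$, its chosen elements lie in $I$. This forces $|S|\le k$ and $S\subseteq I$. Every other heavy $S$ has $|\xi_S|\le\beta$. The light subsets of $I$ contribute at most $2^k\tau$ to $\mathbb V_{1/2}(I)$ in absolute value. Hence (1) gives
$$|\mathbb V_\theta(J)-\mathbb V_{1/2}(I)|\le\delta+\beta/\tau+2^k\tau\le\epsilon/4.$$
Lemma 2 completes the proof. ∎

### 3.4 The original partition lemma

*Proof of Theorem 1.* (a) Let
$$f(x)=x_1\oplus\dots\oplus x_k\oplus\mathrm{Maj}(x_{k+1},\dots,x_n),$$
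with ties broken arbitrarily. Under $\mathcal D$, the first $k$ bits are uniform, and all other bits equal one independent uniform bit $b$. On the support, $f$ is the parity of $k+1$ independent bits. Any $k$ coordinates miss one of them, so the pair is $1/2$-far.

Choose a $k$-set $A\supseteq\{h(1),\dots,h(k)\}$ as a function of these $k$ values, and let $J=h^{-1}(A)$. Over $h$ and the flips, each of the last $n-k$ coordinates independently keeps the value $b$ with probability $(1+\alpha)/2$. Hoeffding's inequality gives
$$\mathbb E_h\mathbb V_{1/2}(J)\le e^{-\alpha^2(n-k)/2}\le e^{-k^2n/(4s^2)}\le\epsilon/200.$$
Markov's inequality proves (a).

(b) With $\theta$ and $\beta$ as above, $\mathrm{KL}(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(1/2))\le\beta^2$. By Pinsker's inequality, every $J$ satisfies $|\mathbb V_\theta(J)-\mathbb V_{1/2}(J)|\le\beta\sqrt{n/2}\le\epsilon/4$. Now apply Theorem 2. ∎

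**Remark.** One may instead fill the coordinates outside $J$ from a second sample of $\mathcal D$, as in Definition 2 of [Zha19]. That version also fails. In (a), replace Maj by the function that returns the common value of a constant string and the less frequent value of any other string. If $J$ contains $[k]$ and a positive fraction, smaller than half, of the other coordinates, then the value of $f$ never changes. For $40k\le s\le k(n-k)/4$, the set $J$ above has this form with probability at least $1-e^{-4}-1/20>0.9$.

## 4 Hard instances for assisted testers

In Sections 4 and 5, assume $n\ge k^8$, $1\le q\le k/(30000\ln k)$ and $r\le2^{k/600}$. Set
$$\ell=\lfloor k/100\rfloor,\quad M=2^\ell,\quad m=k-3\ell,\quad t=\Big\lfloor\frac{m}{100q}\Big\rfloor,\quad N=\big\lfloor\min\{e^{t/50},n^{1/4}\}\big\rfloor.$$
Every $o(1)$ term tends to zero as $k\to\infty$, uniformly in the other parameters. For large $k$,
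$$t\ge200\ln k,\qquad N\ge k^2,\qquad N(3/4)^{t/4}\le e^{-t/20}\le k^{-10}.\tag{2}$$

Write an input as $(u,x)$, where $u\in\{0,1\}^{3\ell}$, $x\in\{0,1\}^X$ and $|X|=\nu:=n-3\ell$. Split $u$ into $\ell$ triples. The *address* of $u$ is the list of their majorities. There are $M$ addresses, each with the same number of preimages.

### 4.1 The juntas

A *table* $W$ assigns to each address $a$ a *record* $W_a=(w_a,P_a,b_a)$, where $w_a\in\{0,1\}^X$, $P_a\subseteq[m]$ and $b_a\in\{0,1\}$. The indices outside $P_a$ are the locked ones.

Let $v\in X^m$. For an input $(u,x)$ with address $a$, put $\Delta=\{i:x(v_i)\ne w_a(v_i)\}$ and
$$f_{v,W}(u,x)=\begin{cases}b_a\oplus|u|\oplus|\Delta|&\text{if }\Delta\subseteq P_a,\\0&\text{otherwise.}\end{cases}$$
This function depends on at most $3\ell+m=k$ coordinates. The distribution $\mathcal D_W$ picks $u$ uniformly and outputs $(u,w_a)$, where $a$ is the address of $u$.

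### 4.2 Subroutine for decoding

The far functions use the following rule. Its input is a Boolean matrix $E$ with $N$ rows and $t+1$ columns, together with a set $F$ of columns.

**Algorithm 1** Decode$(E,F)$

1. Let $\lambda$ be the fraction of ones in the first column of $F$, or $0$ if $F=\emptyset$.
2. If $\lambda<1/3$, return the vector of column majorities.
3. If $\lambda>2/3$, return the complement of that vector.
4. Otherwise return the first row that vanishes on $F$, or the zero vector if there is none.

**Lemma 4.** Let $|F|\ge t/4$, let $y$ vanish on $F$, and let $\eta\in[0,1]$. Suppose that one row of $E$ equals $y$, and that the other rows are copies of $y$ with each entry flipped independently with probability $\eta$. Then Decode returns $y$ except with probability $o(1/k)$, uniformly in $\eta$.

*Proof.* Except with probability $2(t+1)e^{-(N-1)/200}$, in every column the fraction of flipped entries among the noisy rows is within $1/20$ of $\eta$. As $N\ge60$, the fraction among all rows is then within $1/15$ of $\eta$. The number $\lambda$ is one of these fractions.

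If $\lambda<1/3$, all the fractions are below $7/15$, and step 2 is correct. If $\lambda>2/3$, they all exceed $8/15$, and step 3 is correct.

Otherwise $\eta>1/4$, and step 4 errs only if a noisy row vanishes on $F$. For such $\eta$ this has probability at most $N(3/4)^{t/4}$. Now use (2). ∎

### 4.3 The far pairs

A *description* consists of the following data.

1. A table $W$, a set $T\subseteq[m]$ of size $t$, and coordinates $v_i\in X$ for $i\in[m]\setminus T$.
2. *Teams* $g^1,\dots,g^N\in X^{T^+}$, where $T^+=T\cup\{0\}$.
3. A set $Z$ of $\lceil\sqrt M\rceil$ addresses, and a *secret record* $(w'_a,P'_a,b'_a)$ for each $a\in Z$. Secret records are like records, except that $P'_a\subseteq\{0,\dots,m\}$.

In a *uniform* description, each of these choices is made uniformly. The coordinates $v_i$ and $g^j_i$ have *role* $i$. The description is *proper* if all $m-t+N(t+1)$ listed coordinates are distinct. Each description defines a pair $(f^*,\mathcal D^*)$.

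**The distribution $\mathcal D^*$.** Choose uniformly an address $a\in Z$, a string $u$ with address $a$, and a set $y\subseteq P'_a$. Obtain $x$ from $w'_a$ by flipping every coordinate that has a role in $y$. Output $(u,x)$. The *nominal label* of this draw is $b'_a\oplus|u|\oplus|y|$.

**The function $f^*$.** Let $(u,x)$ have address $a$.

- If $a\notin Z$, set $f^*(u,x)=\bigvee_{j}f_{v^j,W}(u,x)$. Here $v^j_i=g^j_i$ for $i\in T$, and $v^j_i=v_i$ otherwise.
- If $a\in Z$, let $e=x\oplus w'_a$. Form the matrix $E_{j,i}=e(g^j_i)$ and the set
$$\hat y=\{i\in[m]\setminus T:e(v_i)=1\}\ \cup\ \mathrm{Decode}(E,\,T^+\setminus P'_a).$$
Set $f^*(u,x)=b'_a\oplus|u|\oplus|\hat y|$ if $\hat y\subseteq P'_a$, and $f^*(u,x)=0$ otherwise.

For a proper description and a draw from $\mathcal D^*$, every row of $E$ equals $y\cap T^+$. Thus $\hat y=y$, and $f^*$ equals the nominal label.

**Lemma 5.** With probability $1-o(1)$, a uniform description is proper and its pair is $1/5$-far.

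*Proof.* At most $2Nk$ coordinates are listed. Two of them coincide with probability at most $2N^2k^2/\nu\le4k^2/\sqrt n=o(1)$. By Hoeffding's inequality, with probability at least $1-(m+1)e^{-|Z|/50}$, each role belongs to $P'_a$ for at least $2/5$ of the addresses $a\in Z$. Assume that the description is proper and has this property.

There are $3\ell$ coordinates of $u$ and $m+1$ roles, which makes $k+1$ in total. A $k$-junta must therefore ignore a coordinate of $u$, or all coordinates of some role.

*Case 1: it ignores a coordinate of $u$.* Given the address, the other two bits of that triple agree with probability $1/2$. On this event, flipping the ignored bit preserves the address and the probability of the draw, and it changes $f^*$. The junta errs with probability at least $1/4$.

*Case 2: it ignores role $i$.* On the event $i\in P'_a$, toggling $i$ in $y$ preserves the probability of the draw and the value of the junta, and it changes $f^*$. The junta errs with probability at least $1/5$. ∎

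## 5 Analysis of the Lower Bound

Fix an assisted tester for $\epsilon=1/5$, and suppose for a contradiction that
$$p\le m\ln N/100.\tag{3}$$
In particular $p\le k^2$. Since $\ln N=\Omega(\min\{k/q,\log n\})$, refuting (3) proves Theorem 3.

### 5.1 Planting a team

The following *planted experiment* generates a public string, a hint and a description together.

- **(P1)** Draw $\rho$, a uniform $v\in X^m$ and a uniform table $W$. Let $\pi$ be the honest hint for $(f_{v,W},\mathcal D_W)$ at $\rho$.
- **(P2)** Draw $\iota\in[m]$ uniformly. Draw $z\in X$ afresh from the conditional law of $v_\iota$ given $(\rho,W,\pi,v_1,\dots,v_{\iota-1})$.
- **(P3)** Draw $T$ and $j^*\in[N]$ uniformly. Set $g^{j^*}_i=v_i$ for $i\in T$, and $g^{j^*}_0=z$. Draw the other teams uniformly.
- **(P4)** Draw $Z$ and the secret records uniformly.

This description depends on $\rho$, which an actual input may not do. The next lemma shows that the dependence is slight.

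**Lemma 6.** The planted law of $(\rho,\text{description})$ is within total variation distance $0.02+o(1)$ of the law of $\rho$ and an independent uniform description.

*Proof.* The tuple $G=(\rho,W,T,(v_i)_{i\notin T})$ has the same law in both experiments. So do the data of (P4), which are independent of the rest. Let $L_G$ be the density of $g^{j^*}$ given $G$, relative to the uniform law on $X^{T^+}$.

The tuple $(v_i)_{i\in T}$ is uniform given $G$. Therefore
$$\begin{aligned}\mathbb E\ln L_G(g^{j^*})&=\ln\nu-\mathrm H(z\mid\rho,W,T,v)\\&\le\ln\nu-\frac1m\sum_{i=1}^m\mathrm H(v_i\mid\rho,W,\pi,v_{<i})\\&=\frac1m\,\mathrm I(v;\pi\mid\rho,W)\le\frac pm,\end{aligned}$$
where the first inequality conditions further on $\iota$.

The negative part of $\ln L_G(g^{j^*})$ has expectation at most 1, because $x\ln(1/x)\le1$. Let $\kappa_G=\Pr[L_G(g^{j^*})>\sqrt N\mid G]$. By Markov's inequality and (3),
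$$\mathbb E\kappa_G\le\frac{2(p/m+1)}{\ln N}\le0.02+o(1).$$

Given $G$, the whole list of teams has density $\bar L=\frac1N\sum_jL_G(g^j)$. Its distance from uniform is $\mathbb E(1-\bar L)_+$, with the expectation taken over uniform teams. Replace each term $L_G(g^j)$ exceeding $\sqrt N$ by zero. The resulting average is at most $\bar L$, has mean $1-\kappa_G$, and has variance at most $\sqrt N/N$. Hence $\mathbb E(1-\bar L)_+\le\kappa_G+N^{-1/4}$. Average over $G$. ∎

### 5.2 The shadow run

Extend the planted experiment by drawing the private coins and $r$ samples from $\mathcal D^*$, conditioned on having distinct addresses. This conditioning changes probabilities by at most $r^2/|Z|=o(1)$. For a sampled address $a$, let $(u_a,x_a)$ be the sample and $y_a$ the set used to generate it.

Let $W^\circ$ be the table obtained from $W$ by replacing the record of each sampled address $a$ with
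$$\big(x_a,\ P'_a\cap[m],\ b'_a\oplus|y_a|\big).$$
We compare two runs of the tester with the same $\rho$, $\pi$, coins and sample points.

- The *real run* receives labels and query answers from $f^*$.
- The *shadow run* receives them from $f_{v,W^\circ}$. Its labels are the nominal ones.

Let $Y$ consist of the private coins, the ordered list of strings $u_a$, and the replacement records. Because $Z$ and the secret records are uniform, the following facts hold.

- The sampled addresses are uniform and distinct, and the replacement records are independent and uniform.
- The collection of $Y$ and the sets $P'_a,y_a$ at the sampled addresses is independent of (P1)–(P3).
- Given (P1)–(P3) and $Y$, the rest of $Z$ is a uniform set of unsampled addresses of the appropriate size.

The shadow run is a function of (P1) and $Y$. It is therefore independent of $T$, $j^*$ and the unplanted teams.

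The hint was computed for $W$ rather than $W^\circ$. The next lemma, proved in Appendix A.2, shows that this makes little difference.

**Lemma 7.** Let $W$ be uniform in $\Sigma^M$ for a finite set $\Sigma$, and let $\pi$ be a $p$-bit function of $W$. Obtain $W^\circ$ by resampling $r$ distinct uniformly chosen entries. An algorithm receives $\pi$ and the chosen indices, and adaptively reads at most $L$ entries of a table. For every integer $1\le K\le M/L$, its acceptance probabilities on $W$ and $W^\circ$ differ by at most $\sqrt{2p/K}+2rKL/M$.

Apply Lemma 7 for each fixed $(\rho,v)$, with $L=r+q$ and $K=k^3$. The algorithm simulates the tester, reading one record for each sample and each query. On $W^\circ$ it produces the shadow run. On $W$ it produces the honest run on $(f_{v,W},\mathcal D_W)$, conditioned on distinct sample addresses. Both the error in the lemma and $r^2/M$ are $o(1)$, so completeness gives
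$$\Pr[\text{the shadow run accepts}]\ge2/3-o(1).\tag{4}$$

### 5.3 Agreement of the two runs

Consider a query $(u,x)$ of the shadow run, with address $a$ and record $W^\circ_a=(w,P,b)$. Its *difference set* is $\{c\in X:x(c)\ne w(c)\}$. Let $\eta$ be the density of this set in $X$, and let $\Delta=\{i:x(v_i)\ne w(v_i)\}$. We call the query

- *foreign* if $a$ was not sampled;
- *open* if $a$ was sampled and $\Delta\subseteq P$;
- *blocked* otherwise.

Let $U\subseteq[m]$ consist of the sets $\Delta$ of the open queries and the elements $\min(\Delta\setminus P)$ of the blocked queries. Let $B\subseteq X$ be the union of the difference sets of the open queries.

**Lemma 8.** $\mathbb E|U|\le2q$ and $\Pr[z\in B]\le7q/m$.

*Proof.* Fix (P1) and all of $Y$ except the sets $P$ in the replacement records. The membership bits of these sets are independent and fair. To answer a query at a sampled address, inspect the elements of $\Delta$ in increasing order, stopping at the first one outside $P$. Each newly inspected bit stops the scan with probability $1/2$. A query therefore inspects at most two new bits in expectation. Every element of $U$ is inspected, so $\mathbb E|U|\le2q$.

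For the second claim, let $O$ record the answer to each query and whether that query was open. Put $C_i=(\rho,W,\pi,Y,v_{<i})$. By the chain rule,
$$\sum_i\mathrm I(v_i;O\mid C_i)\le\mathrm H(O)\le q\ln4.$$

The set $B$ is determined by $(C_i,O)$. Given $\iota=i$ and $C_i$, the coordinate $z$ has the same law as $v_i$ and is independent of $O$. The divergence of the law of $(C_i,O,v_i)$ from that of $(C_i,O,z)$ is thus $\mathrm I(v_i;O\mid C_i)$. Inequality (6) of Appendix A.3 gives
$$\Pr[z\in B\mid\iota=i]\le2\,\mathrm I(v_i;O\mid C_i)+2\Pr[v_i\in B].$$
If $v_i\in B$, then $i\in U$. Averaging over $i$ yields $\Pr[z\in B]\le(2q\ln4+4q)/m\le7q/m$. ∎

**Lemma 9.** The real and shadow runs coincide except with probability $0.04+o(1)$.

*Proof.* We exclude seven events. All queries mentioned belong to the shadow run.

1. *The description is improper.* By Lemmas 5 and 6, this has probability at most $0.02+o(1)$.

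2. *A foreign query has its address in $Z$.* This has probability at most $q|Z|/(M-r)=o(1)$.

3. *$T$ meets $U$, or $z\in B$.* As $T$ is independent of $U$, Lemma 8 bounds the probability by $2qt/m+7q/m\le0.02+o(1)$.

4. *Some query has $|T\setminus P|<t/4$.* The table $W^\circ$ is uniform. Except with probability $Me^{-m/18}=o(1)$, all its sets $P$ have size at most $2m/3$. Hoeffding's inequality for the independent set $T$ then bounds the probability by $qe^{-t/72}=o(1)$.

5. *A foreign query has $\eta<1/4$.* Fix $\rho$ and $Y$, which are independent of $W$. Over all hints and answer sequences, the tester can make at most $2^{p+q}$ different queries. For each fixed query $(u,x)$ with address $a$, the relative distance from $x$ to $w_a$ is below $1/4$ with probability at most $e^{-\nu/8}$. Since $\nu\ge k^8/2$, the union bound is $o(1)$.

6. *For some foreign query and some $j\ne j^*$, none of the coordinates $g^j_i$ with $i\in T\setminus P$ lies in the difference set.* Condition on the shadow run, $W^\circ$, $T$ and $j^*$, and assume that events 4 and 5 do not occur. The unplanted teams remain uniform, so the probability is at most $qN(3/4)^{t/4}=o(1)$.

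7. *For some open query at an address $a$, Decode$(\tilde E,T^+\setminus P'_a)\ne y_a\cap T^+$.* Here row $j^*$ of $\tilde E$ is $y_a\cap T^+$, and for $j\ne j^*$,
$$\tilde E_{j,i}=\mathbf 1[i\in y_a]\oplus x(g^j_i)\oplus x_a(g^j_i).$$
Condition as for event 6, and also on the sets $P'_a$ and $y_a$. The rows $j\ne j^*$ are then independent copies of $y_a\cap T^+$ with noise rate $\eta$. Outside event 4, Lemma 4 bounds the probability by $q\cdot o(1/k)=o(1)$.

Suppose that none of these events occurs. The description is proper, so the sample labels agree. By induction on the queries, it suffices to show that $f^*$ gives the shadow answer to each shadow query.

*Case 1: the query is foreign.* Its address is outside $Z$, and $W^\circ_a=W_a$. Since event 6 does not occur, $f_{v^j,W}$ vanishes on the query for every $j\ne j^*$. The remaining term has $v^{j^*}=v$ and equals the shadow answer.

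*Case 2: the query is blocked.* Let $i=\min(\Delta\setminus P)$. Then $i\in U$, so $i\notin T$. Also $i\notin P'_a$, so $x_a(v_i)=w'_a(v_i)$ and hence $x(v_i)\ne w'_a(v_i)$. Thus $i\in\hat y\setminus P'_a$, and both answers are 0.

*Case 3: the query is open.* We have $\Delta\cap T=\emptyset$ and $z\notin B$, so $x$ agrees with $x_a$ on the planted team. The matrix $E$ used by $f^*$ therefore equals $\tilde E$, and it decodes to $y_a\cap T^+$. It follows that $\hat y=y_a\triangle\Delta\subseteq P'_a$. Hence
$$f^*(u,x)=\big(b'_a\oplus|y_a|\big)\oplus|u|\oplus|\Delta|,$$
which is the shadow answer. ∎

### 5.4 Completing the proofs

*Proof of Theorem 3.* By (4) and Lemma 9, the real run accepts with probability at least $2/3-0.04-o(1)$.

For a public string and a description, let $\mathrm{Acc}$ be the maximum over all hints of the acceptance probability on $(f^*,\mathcal D^*)$. For an independent uniform description, soundness and Lemma 5 give $\mathbb E\,\mathrm{Acc}\le1/3+o(1)$. By Lemma 6, the planted expectation is at most $1/3+0.02+o(1)$.

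Given $\rho$ and the description, the samples and private coins of the real run are independent of $\pi$. The real run therefore accepts with probability at most $1/3+0.02+o(1)$. For large $k$ the two bounds contradict each other, so (3) is false. ∎

*Proof of Corollary 4.* (a) The lower bound is Theorem 3. For the upper bounds, the hint names a set $J$. The tester performs the experiment defining $\mathbb V_\theta(J)$ a total of $\lceil4/\epsilon\rceil=20$ times, and accepts if the value of $f$ never changes. A junta is always accepted when $J$ contains its relevant variables. There are three ways to name $J$.

- The hint lists $k$ coordinates, using $O(k\log n)$ bits, and $\theta=1/2$. Apply Lemma 2.
- The hint lists $k$ parts of a public partition as in Theorem 2, using $O(k^2)$ bits.
- Under the uniform distribution, the hint lists $k$ parts as in Lemma 1, using $O(k\log k)$ bits, and $\theta=1/2$.

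In each case a far pair is accepted with probability at most $1/6+e^{-2}<1/3$.

(b) The same construction turns the rule into an assisted tester with $p=k\lceil\log s\rceil$ and $q=r=\lceil2/\gamma\rceil$. If $q\le ck/\log k$, Theorem 3 gives $\log s=\Omega(k/q)=\Omega(\gamma k)$. Otherwise $\gamma k=O(\log k)$, and the claim follows from $s\ge k$. ∎

## 6 Conclusions

For constant distance and sufficiently large $n$, the distribution-free partition lemma needs $\Theta(k\sqrt n)$ parts in its original form and $2^{\Theta(k)}$ parts in its best form. The resulting certificate length of $\Theta(k^2)$ is optimal among all constant-query assisted testers.

Theorem 3 does not improve the $\Omega(k\log k)$ lower bound for testers without a hint. We also do not know whether hints of $\tilde O(k^2/q)$ bits suffice for intermediate $q$ in high dimension, or how much further rounds of interaction can save.

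## Appendix

### A.1 Lemma 3

*Proof.* Allow the coefficients of $Q=\sum_Tc_T\xi_T$ to lie in any Euclidean space, and put $A_S=\sum_{T\supseteq S}\sigma^{|T\setminus S|}\|c_T\|^2$. We claim that, with no restriction on the coefficients,
$$\mathbb E\|Q\|^d\le\sum_S\sigma^{|S|}A_S^{d/2}.\tag{5}$$

For vectors $a,b$, the quantity $\|a+\xi_nb\|^d=(\|a\|^2+2\xi_n\langle a,b\rangle+\xi_n^2\|b\|^2)^{d/2}$ is a polynomial in $\xi_n$. Its $j$-th coefficient has absolute value at most $\binom dj\|a\|^{d-j}\|b\|^j$. The linear term has mean zero. For $2\le j\le d$ we have $|\mathbb E\xi_n^j|\le\beta$ and $\|a\|^{d-j}\|b\|^j\le\|a\|^{d-2}\|b\|^2+\|b\|^d$. Hence
$$\mathbb E\|a+\xi_nb\|^d\le\|a\|^d+\sigma\|a\|^{d-2}\|b\|^2+\sigma\|b\|^d\le(\|a\|^2+\sigma\|b\|^2)^{d/2}+\sigma\|b\|^d.$$

We prove (5) by induction on $n$, the case $n=0$ being an equality. Write $Q=Q_0+\xi_nQ_1$. The last display gives
$$\mathbb E\|Q\|^d\le\mathbb E\|(Q_0,\sqrt\sigma\,Q_1)\|^d+\sigma\,\mathbb E\|Q_1\|^d.$$
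By the induction hypothesis, the first term is at most the part of the sum in (5) with $n\notin S$. The second is at most the part with $n\in S$. This proves (5).

Under the hypotheses of the lemma, $A_S\le\tau^2+\sigma$ and $\sum_S\sigma^{|S|}A_S=\sum_T(2\sigma)^{|T|}c_T^2\le1$. Substituting in (5) finishes the proof. ∎

### A.2 Lemma 7

*Proof.* Let $\delta$ be the difference between the two acceptance probabilities. In a *game*, a secret fair bit selects $W$ or $W^\circ$, and the algorithm wins if its output equals that bit. The winning probability differs from $1/2$ by $|\delta|/2$.

Play $K$ games with the same $W$ and $\pi$ and with independent coins. The coins of a game include its indices, replacement entries and secret bit. Pad each game so that it reads exactly $L$ previously unread entries of $W$. Let $X_j\in\Sigma^L$ list the values of these entries in game $j$, in the order read.

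Fix all coins. If the games are played with a fixed hint, then $(X_1,\dots,X_K)$ is uniform. Each value of $(\pi,X_1,\dots,X_K)$ therefore has probability at most $|\Sigma|^{-KL}$. It follows that
$$\mathrm H(X_1,\dots,X_K\mid\pi,\text{coins})\ge KL\ln|\Sigma|-p.$$

By the chain rule and Pinsker's inequality, there is an index $j$ for which replacing $X_j$ by an independent uniform list changes the law of $(\text{coins},\pi,X_1,\dots,X_j)$ by at most $\sqrt{p/(2K)}$. This tuple determines the outcome of game $j$.

After the replacement, every entry not read in an earlier game is fresh and uniform. Resampling is then invisible unless one of the $r$ indices of game $j$ was read earlier, which has probability at most $rKL/M$. Thus $|\delta|/2\le\sqrt{p/(2K)}+rKL/M$. ∎

### A.3 Inequalities

**Hoeffding's inequality [Hoe63].** The average of $j$ independent $[0,1]$-valued variables exceeds its mean by at least $\delta$ with probability at most $e^{-2j\delta^2}$. The same bound holds for the lower tail and for sampling without replacement.

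**Pinsker's inequality.** The total variation distance between $\mu$ and $\mu'$ is at most $\sqrt{\mathrm{KL}(\mu\|\mu')/2}$.

**Change of measure.** For every event $\mathcal E$,
$$\mu'(\mathcal E)\le2\,\mathrm{KL}(\mu\|\mu')+2\mu(\mathcal E).\tag{6}$$
Indeed, Jensen's inequality gives $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu g-\ln\mathbb E_{\mu'}e^g$ for every function $g$. For $g=-\mathbf 1_{\mathcal E}$, the right side is at least $-\mu(\mathcal E)+(1-1/e)\mu'(\mathcal E)$.
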